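\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{\Large\bf How many agents does it take to characterize a domain by strategy-proofness?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhattacharya and Pramanik characterize single-peakedness on a tree by the strategy-proofness of a family of unanimous, tops-only, anonymous rules, and two agents are enough for their result. This paper determines how many agents such a characterization can require beyond trees. If a minimally rich domain on $m$ alternatives is characterized by unanimous tops-only rules, then rules for $m$ agents suffice, and for every $m\ge 1302$ some domain needs exactly $m$. For characterizable domains defined by single-peakedness along the shortest paths of a graph, the sharp bound is three. If the rules must also be anonymous, a graph can require exponentially many agents: one graph with $100$ nodes requires exactly $3{,}524{,}579$.
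\end{abstract}

\section{Introduction}

Restrictions on preferences are usually introduced in order to make strategy-proof voting possible. One can also start from the rules and ask which preferences they tolerate. \cite{BP} do this for single-peakedness on a tree. With each leaf they associate an \emph{extreme rule}, which selects the node nearest to that leaf in the subtree spanned by the reported peaks. They prove that a minimally rich domain is single-peaked on the tree exactly when all extreme rules are strategy-proof on it. Their test is small: it uses one anonymous rule per leaf, and it works with two agents. In this paper we ask how small a test of this kind can be made, on trees and on other domains. Throughout, rules are unanimous and depend only on the peaks, as extreme rules do.

On a tree the test can be shortened. If the tree is not a star, the least number of extreme rules needed is the number of leaves of the tree that remains when the original leaves are deleted. With three or more agents, one anonymous rule of a different kind suffices. Beyond trees, the number of agents becomes the obstacle. Consider single-peakedness along the shortest paths of a connected graph. If this domain can be characterized at all, three agents are enough. Under anonymity no constant is enough: for every $k\geq 5$ we give a graph with $3k-2$ nodes for which the least number of agents is $F_{k-1}+1$, where $F_j$ is the $j$th Fibonacci number. Our main result concerns arbitrary minimally rich domains on $m$ alternatives and does not impose anonymity. A short argument shows that $m$ agents suffice whenever a characterization exists. We prove that this bound cannot be lowered even by one. For every $m\ge1302$ there is a domain that is characterized by a single rule for $m$ agents, and by no family of rules for fewer agents, however large the family.

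The closest earlier work studies the domains on which given rules are strategy-proof. \cite{BMN99} find the maximal domains of generalized median voter schemes. \cite{CSS} introduce semi-single-peaked domains, on which projection rules on a tree are strategy-proof, and \cite{CZ} observe that the single-peaked domain is the intersection of these domains over all thresholds. \cite{BoMN} obtain necessary conditions on the domain of an anonymous, unanimous, tops-only and strategy-proof rule by confronting at most three alternatives at a time. We minimize over all families of rules that characterize a given domain, and we know of no earlier lower bound on the number of agents in this problem. In our main example, one comparison between two alternatives can be enforced only at profiles where \emph{every} alternative is somebody's peak.

A second body of work reduces questions about large societies to small ones. Two agents decide whether a minimally rich domain is dictatorial \citep{ACS}, and three decide whether a set of feasible voting patterns admits a non-dictatorial supportive aggregator \citep{KKL}. Our main result shows that no constant number of agents decides whether two domains have the same strategy-proof rules. Both of our constructions use voting by issues and the intersection property, which are due to \cite{BMN97} and \cite{NP}. We prove the forms of these tools that we need.

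Section~\ref{sec:model} sets out the model. Sections~\ref{sec:tree} and~\ref{sec:graph} treat trees and graphs, and Section~\ref{sec:main} contains the main result.

\section{Model}\label{sec:model}

There is a finite set $X$ of $m\ge3$ alternatives. A \emph{preference} is a strict linear order $P$ on $X$, and its top alternative, or \emph{peak}, is $\tau(P)$. A \emph{domain} is a set of preferences. It is \emph{minimally rich} if every alternative is the peak of one of its members. We write $[r]=\{1,\dots,r\}$, and $N=[n]$ for the set of agents.

\begin{defn}
An \emph{$n$-agent rule} is a map $f:X^n\to X$ such that $f(a,\dots,a)=a$ for all $a\in X$. Its argument is the profile of reported peaks. It is \emph{anonymous} if it is symmetric in its arguments. It is \emph{strategy-proof on} $\D$ if there are no $i\in N$ and $P_1,\dots,P_n,P_i'\in\D$ such that, with $p_j=\tau(P_j)$,
\[
f(\tau(P_i'),p_{-i})\;P_i\;f(p_i,p_{-i}).
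\]
\end{defn}

Unanimity and the tops-only property are thus part of the definition of a rule.

\begin{defn}
A family $\F$ of rules \emph{characterizes} a minimally rich domain $\D^*$ if, for every minimally rich domain $\D$,
\[
\text{every } f\in\F \text{ is strategy-proof on } \D
\quad\Longleftrightarrow\quad \D\subseteq\D^*.
\]
\end{defn}

The rules in $\F$ may have different numbers of agents.

\begin{remark}
The question would be trivial without the tops-only property. Select the peak of agent~1, unless her preference lies outside $\D^*$ and the peaks are not all equal, in which case select her worst alternative. This unanimous function is strategy-proof on a minimally rich $\D$ exactly when $\D\subseteq\D^*$, already for two agents.
\end{remark}

\begin{defn}
Let $t,x,y\in X$ with $x\ne y$. A rule $f$ \emph{imposes} the triple $(t;x,y)$ if $f(t,p_{-i})=x$ and $f(t',p_{-i})=y$ for some agent $i$, reports $p_{-i}$ and alternative $t'$.
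\end{defn}

Let $\D(\F)$ be the set of preferences $P$ such that $x\,P\,y$ whenever a rule in $\F$ imposes $(\tau(P);x,y)$. On a minimally rich domain $\D$ every profile of peaks occurs, so all rules in $\F$ are strategy-proof on $\D$ if and only if $\D\subseteq\D(\F)$. Hence $\F$ characterizes a minimally rich $\D^*$ if and only if $\D^*=\D(\F)$.

A \emph{system} ${\succeq}=(\succeq_t)_{t\in X}$ assigns to each $t$ a partial order on $X$ with greatest element $t$. Let $\D(\succeq)$ consist of all linear extensions of these partial orders. A rule \emph{respects} the system if
\begin{equation}\label{eq:sp}
f(q,p_{-i})\succeq_q f(q',p_{-i})\qquad\text{for all } i,\ p_{-i},\ q,\ q'.
\end{equation}
A partial order is the intersection of its linear extensions, so a rule is strategy-proof on $\D(\succeq)$ if and only if it respects $\succeq$.

Conversely, a minimally rich domain $\D$ induces a system, in which $\succeq_t$ is the intersection of the preferences in $\D$ with peak $t$, made reflexive. A rule is strategy-proof on $\D$ if and only if it respects this system. If $\D=\D(\F)$, then $\D=\D(\succeq)$, because every linear extension of $\succeq_t$ obeys the triples imposed by $\F$.

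\begin{defn}
A triple $(t;x,y)$ is \emph{critical} for a system if $x\ne t$, $x\succ_t y$, and there is no $w$ with $x\succ_t w\succ_t y$.
\end{defn}

\begin{lemma}\label{lem:critical}
Let every rule in $\F$ respect $\succeq$.
\begin{enumerate}
\item[(a)] If a critical triple $(t;x,y)$ is imposed by no rule in $\F$, then $\D(\F)$ contains a preference with peak $t$ that ranks $y$ above $x$.
\item[(b)] $\F$ characterizes $\D(\succeq)$ if and only if every critical triple is imposed by some rule in $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List first the alternatives $w\ne x$ with $w\succ_t y$, then $x$, then $y$, then the rest, ordering the first and last blocks consistently with $\succeq_t$. Since the triple is critical, this is a linear extension of $\succeq_t$. Now exchange $x$ and $y$. The peak is still $t$ and no other comparison changes, so the new preference lies in $\D(\F)$.

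(b) Necessity follows from (a). Suppose that all critical triples are imposed, and let $P\in\D(\F)$ have peak $t$. Then $P$ agrees with every covering pair of $\succeq_t$, so it extends $\succeq_t$. Thus $\D(\F)\subseteq\D(\succeq)$. The reverse inclusion holds by hypothesis.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $f$ respect $\succeq$.
\begin{enumerate}
\item[(a)] If an agent changes her report to the current outcome, the outcome does not change. In particular, if $f$ imposes $(t;x,y)$, one may take $t'=y$.
\item[(b)] Partition the agents into groups, and let one new agent per group choose a common report for its members. The resulting rule respects $\succeq$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:sp}, since $q$ is the greatest element of $\succeq_q$. For (b), change the reports in a group from $q$ to $q'$ one at a time, and use \eqref{eq:sp} and the transitivity of $\succeq_q$.
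\end{proof}

We call the operation in (b) \emph{merging}. When anonymity is not required, we may also add agents whose reports are ignored. This leaves the imposed triples unchanged.

Finally, let $G$ be a connected graph on $X$, and let $I(a,b)$ be the set of nodes on shortest paths from $a$ to $b$. Put $x\succeq_t y$ if $x\in I(t,y)$. The \emph{single-peaked domain} $\PP(G)$ is the domain $\D(\succeq)$ of this system. On a tree this is the usual definition. The critical triples are those $(t;x,y)$ for which $\{x,y\}$ is an edge, $x\in I(t,y)$ and $x\neq t$.

\section{Rules on a Tree}\label{sec:tree}

Let $G$ be a tree and $\ell$ a leaf. If $G$ is rooted at $\ell$, the extreme rule $f^\ell$ selects the lowest common ancestor of the reports. In our terms, Theorem~1 of \cite{BP} says that, for each $n\ge2$, the family of all $n$-agent extreme rules characterizes $\PP(G)$. Let $G^\circ$ be the tree obtained by deleting the leaves of $G$.

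\begin{proposition}\label{prop:tree}
Let $G$ be a tree that is not a star, and let $\lambda$ be the number of leaves of $G^\circ$.
\begin{enumerate}
\item[(a)] For each $n\ge2$, the least number of $n$-agent extreme rules that characterize $\PP(G)$ is $\lambda$. The least number of anonymous two-agent rules that do so is also $\lambda$.
\item[(b)] For each $n\ge3$, a single anonymous $n$-agent rule characterizes $\PP(G)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For each leaf $v$ of $G^\circ$, choose a leaf $\ell_v$ of $G$ adjacent to $v$. Let $(t;x,y)$ be critical. Then $x$ belongs to $G^\circ$, so it is an interior node of the path between two chosen leaves. Hence some chosen leaf $\ell$ lies in a component of $G-x$ that does not contain $t$. Let all agents other than~1 report $x$ if that component contains $y$, and report $y$ otherwise. In both cases $f^\ell$ selects $x$ when agent~1 reports $t$, and $y$ when she reports $y$. By Lemma~\ref{lem:critical}, the $\lambda$ chosen rules characterize $\PP(G)$.

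For the lower bound, let $t_v$ be the neighbor of $v$ in $G^\circ$, and let $B_v$ consist of $v$ and the leaves of $G$ adjacent to it. The sets $B_v$ are disjoint. Suppose that an anonymous two-agent rule $f$, strategy-proof on $\PP(G)$, imposes the critical triple $(t_v;v,\ell_v)$. Then $f(t_v,v)=v$ by Lemma~\ref{lem:merge}(a), and \eqref{eq:sp} gives $f(q,v)\in B_v$ for all $q$. If this held for two leaves $v\ne v'$ of $G^\circ$, then $f(v',v)=f(v,v')$ would lie in $B_v\cap B_{v'}$. So $\lambda$ rules are needed. The same bound holds for $n$-agent extreme rules. Indeed, any triple they impose is imposed by their two-agent versions, as one sees by replacing the other agents' reports with their lowest common ancestor.

(b) The \emph{median} of an odd number of points on a tree is the node that lies on the majority side of every edge. Let $f$ be the median of the reports, with one fixed point added when $n$ is even. If a change of report moves the outcome across an edge, then the old report and the old outcome lie on the same side of that edge. Hence \eqref{eq:sp} holds.

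Given a critical triple $(t;x,y)$, place agents $2,\dots,n$ on $x$ and $y$ so that the two sides of the edge $\{x,y\}$ carry equally many points, counting the fixed point if there is one. If agent~1 reports $y$, the median is $y$. If she reports $t$, the side of $x$ has a majority. On that side, at most one point differs from $x$ when $n$ is odd, and at most two do when $n\ge4$ is even. These points are a minority, so the median is $x$. Lemma~\ref{lem:critical} applies.
\end{proof}

Part (b) is close to the maximal-domain results of \cite{BMN99}. We include it for comparison with the next section.

\section{Rules on a Graph}\label{sec:graph}

For $k\ge5$, let $X_k$ be the set of strings $x\in\{0,1\}^k$ such that
\begin{enumerate}
\item[(i)] no three consecutive coordinates read $110$, and
\item[(ii)] $x(j)\le x(j')$ whenever $j'\ge j+3$.
\end{enumerate}
Let $G_k$ be the graph on $X_k$ in which two strings are adjacent if they differ in exactly one coordinate.

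If the first $1$ of a string in $X_k$ is at position $j\le k-2$, it is followed by $00$, $01$ or $11$, and then only by $1$'s. All three choices are allowed. Four further strings have no $1$ before position $k-1$. Thus $|X_k|=3k-2$.

Distance in $G_k$ equals Hamming distance. To see this, take two distinct strings. If their first $1$'s are at different positions, or one string is zero, change the earliest $1$ to $0$. This stays in $X_k$ and reduces the Hamming distance. Otherwise the strings differ only in the at most two positions that follow their first $1$. They are then either adjacent or joined by the path $00,01,11$ in those positions. It follows that $x\succeq_t y$ if and only if $x$ agrees with $t$ at every coordinate where $x$ and $y$ differ.

Let $F_0=0$, $F_1=1$ and $F_{j+2}=F_{j+1}+F_j$.

\begin{theorem}\label{thm:graph}
\begin{enumerate}
\item[(a)] Let $G$ be a connected graph. If some family of rules characterizes $\PP(G)$, then a family of three-agent rules does.
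\item[(b)] Let $k\ge5$. Some family of anonymous $n$-agent rules characterizes $\PP(G_k)$ if and only if $n\ge F_{k-1}+1$.
\item[(c)] Let $k\ge5$. Without anonymity, $\PP(G_k)$ is characterized by three-agent rules but not by two-agent rules.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(t;x,y)$ be critical. By Lemmas~\ref{lem:critical} and~\ref{lem:merge}, there is a rule $f$ satisfying \eqref{eq:sp} with $f(t,p_{-i})=x$ and $f(y,p_{-i})=y$. Consider another agent, whose report is $q$.

Suppose that $y\notin I(q,x)$, and change her report to $x$. The first outcome remains $x$. The second becomes some $y'$ with $y'\succeq_x y$ and $y\succeq_q y'$. Since $\{x,y\}$ is an edge, the first relation gives $y'\in\{x,y\}$, and the second excludes $y'=x$. So both outcomes are unchanged. If instead $y\in I(q,x)$, then $x\notin I(q,y)$, and the symmetric argument lets us change her report to $y$.

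We may therefore assume that every agent other than $i$ reports $x$ or $y$. Among these agents, merge those who report $x$ and merge those who report $y$. This gives a rule with at most three agents that satisfies \eqref{eq:sp} and imposes $(t;x,y)$. Lemma~\ref{lem:critical} completes the proof of (a).

\medskip
For (b) and (c), let $f$ be strategy-proof on $\PP(G_k)$. Suppose that a change of report from $q$ to $q'$ changes coordinate $j$ of the outcome. By \eqref{eq:sp}, applied in both directions, that coordinate changes from $q(j)$ to $q'(j)$. Hence there is a family $W_j$ of coalitions, closed under supersets, such that
\[
f(p)(j)=1\quad\Longleftrightarrow\quad\{i:p_i(j)=1\}\in W_j .
\]
Unanimity gives $N\in W_j$ and $\emptyset\notin W_j$. Conversely, any such families define a rule satisfying \eqref{eq:sp}, provided the outcome always lies in $X_k$. For $j\le k-2$ we also have
\begin{equation}\label{eq:int}
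S\in W_j\text{ and } T\in W_{j+1}\quad\Longrightarrow\quad S\cap T\in W_{j+2}.
\end{equation}
Indeed, let the agents in $S\cap T$, $S\setminus T$, $T\setminus S$ and $N\setminus(S\cup T)$ report strings that read $111$, $100$, $010$ and $000$, respectively, at positions $j,j+1,j+2$. Such strings exist in $X_k$. The outcome has $1$'s at positions $j$ and $j+1$, and so by (i) at position $j+2$.

\medskip
(b) If $f$ is anonymous, then $W_j=\{S:|N\setminus S|\le s_j\}$ for some integer $s_j$ with $0\le s_j\le n-1$. By \eqref{eq:int}, $\min\{n,s_j+s_{j+1}\}\le s_{j+2}$. Since $s_{j+2}<n$, we obtain
\begin{equation}\label{eq:fib}
s_j+s_{j+1}\le s_{j+2}\qquad(1\le j\le k-2).
\end{equation}
Conversely, every $s\in\{0,\dots,n-1\}^k$ satisfying \eqref{eq:fib} defines a rule. The outcome satisfies (i), because a report with a $0$ at $j+2$ has a $0$ at $j$ or at $j+1$. It satisfies (ii), because for $j'\ge j+3$ we have $s_j\le s_{j'}$, and a report with a $0$ at $j'$ has a $0$ at $j$.

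\begin{claim}\label{cl:quota}
The rule with parameters $s$ imposes a critical triple $(t;x,y)$ if and only if $s_j\ge1$ whenever $x(j)>t(j)$, and $s_j\le n-2$ whenever $x(j)<t(j)$.
\end{claim}

\begin{proof}
The inequalities are necessary for $x$ to be selected at a profile where somebody reports $t$. Suppose that they hold. Let $e$ be the coordinate where $x$ and $y$ differ, so that $t(e)=x(e)$. Let agents $2,\dots,n$ report $x$ or $y$, with exactly $s_e$ of them reporting a $0$ at $e$. Then agent~1 decides coordinate $e$. At every other coordinate the remaining agents agree, and by the inequalities they prevail against the report $t$. So the reports $t$ and $y$ give the outcomes $x$ and $y$.
\end{proof}

The triple $(0^k;\,01^{k-1},\,1^k)$ is critical. By Claim~\ref{cl:quota}, a rule that imposes it has $s_2\ge1$. Then \eqref{eq:fib} gives $s_j\ge F_{j-1}$ for all $j$, and so $n\ge s_k+1\ge F_{k-1}+1$.

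Now let $n\ge F_{k-1}+1$, and consider the two rules with parameters
\[
s=(F_0,F_1,\dots,F_{k-1}),\qquad s'=(1,F_0,F_1,\dots,F_{k-2}).
\]
Both satisfy \eqref{eq:fib}. All entries lie between $1$ and $n-2$, except for $s_1=0$, $s'_2=0$ and possibly $s_k=n-1$. Let $(t;x,y)$ be critical. By Claim~\ref{cl:quota}, the rule $s'$ imposes it unless $x(2)=1$ and $t(2)=0$. In that case $x(k)=1$ by (ii), so the rule $s$ imposes it unless also $x(1)=1$ and $t(1)=0$. But then $x=1^k$ by (i). The neighbors of $1^k$ differ from it at coordinate $1$ or $2$, and $t$ disagrees with $x$ at both. This contradicts $x\succeq_t y$. Thus the two rules characterize $\PP(G_k)$.

\medskip
(c) Three agents suffice by (a) and (b). Consider the critical triple with $t=001^{k-2}$, $x=01^{k-1}$ and $y=0101^{k-3}$. Suppose that a two-agent rule, strategy-proof on $\PP(G_k)$, imposes it, say $f(t,q)=x$ and $f(y,q)=y$. Since $x(2)=1$ and $t(2)=0$, we have $\{2\}\in W_2$. As $N\in W_1$, \eqref{eq:int} gives $\{2\}\in W_3$. Now $y(3)=0$ forces $q(3)=0$, and then $x(3)=1$ forces $\{1\}\in W_3$. Applying \eqref{eq:int} to $\{2\}\in W_2$ and $\{1\}\in W_3$ gives $\emptyset\in W_4$, a contradiction.
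\end{proof}

\begin{remark}
The graph $G_{34}$ has $100$ nodes and $F_{33}+1=3{,}524{,}579$. Anonymous strategy-proof rules on $\PP(G_k)$ exist for every number of agents, since one may take $s=(0,\dots,0)$. When $n\le F_{k-1}$, however, there is a preference outside $\PP(G_k)$ whose addition leaves all of them strategy-proof.
\end{remark}

\section{The Main Result}\label{sec:main}

We now allow arbitrary minimally rich domains, and rules need not be anonymous.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] If a minimally rich domain on $m$ alternatives is characterized by some family of rules, then it is characterized by a family of $m$-agent rules.
\item[(b)] For every $m\ge1302$, there is a minimally rich domain on $m$ alternatives that is characterized by a single $m$-agent rule, but by no family of rules that each have fewer than $m$ agents.
\end{enumerate}
\end{theorem}

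The idea behind (b) is as follows. We build a critical triple $(t;x,y)$ such that selecting $y$ requires support for $r$ issues $a_1,\dots,a_r$, and selecting $x$ requires support for $r$ other issues $b_1,\dots,b_r$. Strategy-proofness forces the supporters of $a_h$ to meet the supporters of $b_l$, for every pair $(h,l)$. Only $10r+4$ alternatives are needed to create these $r^2$ requirements. There are therefore enough requirements to give each alternative other than $t$ one that no other alternative can meet.

\begin{proof}
(a) Write the domain as $\D(\succeq)$, where $\succeq$ is the system it induces. Suppose that $f$ respects $\succeq$ and imposes $(t;x,y)$, with $f(t,p_{-i})=x$ and $f(y,p_{-i})=y$. Merge the agents who have equal reports at the profile $(t,p_{-i})$. There are at most $m$ groups. If the group of agent $i$ changes its report to $y$, the outcome is $y$, by Lemma~\ref{lem:merge}(a) applied repeatedly from the profile $(y,p_{-i})$. So the merged rule imposes $(t;x,y)$, and it respects $\succeq$. Lemma~\ref{lem:critical} gives (a).

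\bigskip
(b) Let $r=\lfloor (m-4)/11\rfloor$, so that $r\ge118$. We proceed in four steps.

\medskip
\textbf{Step 1: the alternatives.} Consider the binary issues $g$, $c$, and $a_h,u_h,b_h,v_h$ for $h\in[r]$. A \emph{ballot} assigns $0$ or $1$ to each issue, subject to
\begin{equation}\label{eq:ballot}
a_h=u_h=1\ \Rightarrow\ c=1,\qquad\qquad b_h=v_h=1\ \Rightarrow\ c=0\qquad(h\in[r]).
\end{equation}
A ballot is read as follows. First read $g$ and $c$. If $g=0$, read the pairs $(a_1,u_1),(a_2,u_2),\dots$ in order, up to and including the first pair that differs from $(1,0)$. If there is no such pair, read all $r$ pairs. If $g=1$, do the same with the pairs $(b_h,v_h)$. The partial assignment read from a ballot $\beta$ is its \emph{record} $\rho(\beta)$. Let $R$ be the set of records.

A record is \emph{left} if $g=0$ and \emph{right} if $g=1$. It \emph{stops at} $h$ if its $h$th pair is read and differs from $(1,0)$. It is \emph{complete} if all $r$ of its pairs equal $(1,0)$. On each side, five records stop at $h$: the pairs $(0,0)$ and $(0,1)$ allow both values of $c$, and the pair $(1,1)$ allows one. Each side also has two complete records. Thus $|R|=10r+4$.

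Let $X=R\cup E$, where $E$ is a set of $m-10r-4$ further alternatives. By the choice of $r$,
\[
r\le|E|\le r+10 .
\]
We attach a ballot $\beta_z$ to each $z\in X$, with $\rho(\beta_z)=z$ when $z\in R$. First consider the ballot with
\[
g=1,\quad c=0,\quad (a_h,u_h)=(1,0)\ \text{ and }\ (b_h,v_h)=(0,1)\ \text{ for all } h .
\]
Let $t$ be its record, and let this ballot be $\beta_t$. For $z\ne t$, define the rectangle
\[
Q_z=\{h:\beta_z(a_h)=1\}\times\{l:\beta_z(b_l)=1\}\subseteq[r]^2 .
\]

\begin{claim}\label{cl:cover}
The ballots $\beta_z$, $z\neq t$, can be chosen so that the rectangles $Q_z$ cover $[r]^2$ and each of them contains a cell that lies in no other.
\end{claim}

\begin{proof}
For a record $z\ne t$, set all unread issues $u_h$ and $v_h$ to $0$. By \eqref{eq:ballot}, the unread issues $a_h$ and $b_h$ may then be chosen freely. For $z\in E$, set $g$, $c$ and all $u_h,v_h$ to $0$, so that $Q_z$ may be any rectangle. We call $h$ the row and $l$ the column of the cell $(h,l)$. An index is \emph{high} if it exceeds $r-10$, and \emph{low} otherwise.

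Divide the $5(r-10)$ left records that stop at a low index into $\lceil (r-10)/2\rceil$ groups of at most ten. Let each of the other $52$ left records form a group by itself. Give each group its own low column. This leaves
\[
d=\lfloor (r-10)/2\rfloor-52\ \ge\ (r-115)/2\ >\ 0
\]
low columns unused. For a record in the group with column $l$, set $b_l=1$ and all other $b$'s to $0$.

In a group of records that stop at low indices, give the members distinct high rows. For the member with row $h$, set $a_h=1$ and all other unread $a$'s to $0$. For each of the remaining $52$ records, set all unread $a$'s to $1$. Its rectangle then misses at most one row, so it meets a high row. Every left rectangle now lies in a low column, and has a cell in a high row that belongs to no other left rectangle.

Treat the right records other than $t$ in the same way, with rows and columns exchanged. Right rectangles lie in low rows and left rectangles lie in low columns. Hence the cell singled out for each record belongs to the rectangle of no other record.

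The following cells are still uncovered: those with both indices high, those in a high row and an unused low column, and those in a high column and an unused low row. Their number is at least
\[
100+20d\ \ge\ 10r-1050\ \ge\ r+10\ \ge\ |E| .
\]
Since there are only $r\le|E|$ rows, we can partition the set of all uncovered cells into exactly $|E|$ non-empty parts, each contained in one row. These parts are rectangles. Assign them to the members of $E$.
\end{proof}

\medskip
\textbf{Step 2: the system.} Two records \emph{conflict} at an issue if both are defined there and their values differ. Distinct records conflict somewhere, since otherwise their ballots would be read identically. For $z\in X$ and $x,y\in R$, put
\[
x\succeq_z y\quad\Longleftrightarrow\quad x \text{ agrees with } \beta_z \text{ at every issue where } x \text{ and } y \text{ conflict.}
\]

\begin{claim}\label{cl:defined}
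Let $x,w,y$ be records with $x\succeq_z w$ and $w\succeq_z y$. If $x$ and $y$ are defined at an issue $e$, then so is $w$.
\end{claim}

\begin{proof}
All records are defined at $g$ and $c$, so let $e$ belong to the $h$th pair of one side. Then $x$ and $y$ are on that side, and their first $h-1$ pairs equal $(1,0)$. If $w$ is not defined at $e$, then it is on the other side or it stops before $h$. In either case there is an issue $e'$ with $x(e')=y(e')\ne w(e')$. Now $x\succeq_z w$ gives $\beta_z(e')=x(e')$, while $w\succeq_z y$ gives $\beta_z(e')=w(e')$. This is a contradiction.
\end{proof}

The relation $\succeq_z$ on $R$ is reflexive, and it is antisymmetric because distinct records conflict. For transitivity, let $x\succeq_z w\succeq_z y$ and let $x$ and $y$ conflict at $e$. By Claim~\ref{cl:defined}, $w$ is defined at $e$. If $w(e)=y(e)$, the first relation gives $x(e)=\beta_z(e)$. If $w(e)=x(e)$, the second relation gives the same conclusion.

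Extend $\succeq_z$ to $X$ by placing the members of $E\setminus\{z\}$ below all records and leaving them mutually incomparable. If $z\in E$, place $z$ above everything. If $z\in R$, it is already the greatest element, since it agrees with $\beta_z$ wherever it is defined. We have obtained a system $\succeq$.

\medskip
\textbf{Step 3: a rule for $m$ agents.} Index the agents by $X$. For $h,l\in[r]$, define the coalitions
\[
S_h=\{z\ne t:\beta_z(a_h)=1\},\qquad T_l=\{z\ne t:\beta_z(b_l)=1\}.
\]
By Claim~\ref{cl:cover}, every $S_h$ meets every $T_l$. We say that an agent who reports $q$ \emph{casts} the ballot $\beta_q$. Given the reports, define an assignment $\beta^*$ as follows:
\begin{itemize}
\item $g$ takes the value cast by agent $t$;
\item $a_h=1$ if and only if all agents in $S_h$ cast $a_h=1$;
\item $b_l=1$ if and only if all agents in $T_l$ cast $b_l=1$;
\item each $u_h$ and each $v_h$ equals $1$ if and only if all agents cast $1$ on it;
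\item $c=1$ if and only if, for some $h$, all agents in $S_h$ cast $c=1$.
\end{itemize}
This assignment is a ballot. If it has $a_h=u_h=1$, then all agents in $S_h$ cast $c=1$ by \eqref{eq:ballot}, so it has $c=1$. If it has $b_l=v_l=1$, then all agents in $T_l$ cast $c=0$. Since $T_l$ meets every $S_h$, it then has $c=0$.

Let $f^*$ select $z$ if all agents report the same $z\in E$, and select $\rho(\beta^*)$ otherwise. If all agents report $z\in R$, then $\beta^*=\beta_z$. So $f^*$ is unanimous.

To verify \eqref{eq:sp}, let an agent change her report from $q$ to $q'\neq q$, and let the outcome change from $w$ to $w'$. If $w\in E$, then $w=q$. If $w\in R$ and $w'\in E$, then $w'=q'\ne q$. In both cases $w\succeq_q w'$. Suppose that both outcomes are records. The value of $\beta^*$ at an issue is a non-decreasing function of the values cast at that issue. So wherever $w$ and $w'$ conflict, $w$ agrees with $\beta_q$, and again $w\succeq_q w'$. Thus $f^*$ respects $\succeq$.

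Now let every agent $z\ne t$ report $z$. Whatever agent $t$ reports, $\beta^*$ has $a_h=b_h=1$ for all $h$. It has $u_h=v_h=0$ for all $h$, because the complete records are among the reports. Its value $c^*$ at $c$ does not depend on agent $t$. Let $x$ be the complete right record and $y$ the complete left record with $c=c^*$. Agent $t$ obtains $x$ by reporting $t$, and $y$ by reporting $y$. Hence $f^*$ imposes $(t;x,y)$.

This triple is critical. We have $x\ne t$, and $x\succ_t y$ by \eqref{eq:sp}. Suppose that $x\succeq_t w\succeq_t y$. Then $w$ is a record. Also $w(c)=c^*$, since otherwise $\beta_t(c)$ would equal both $c^*$ and $w(c)$. If $w$ is a right record other than $x$, it conflicts with $x$ at some $b_h$ or $v_h$. There $x$ disagrees with $\beta_t$, contrary to $x\succeq_t w$. If $w$ is a left record other than $y$, it conflicts with $y$ at some $a_h$ or $u_h$. There $y$ agrees with $\beta_t$, contrary to $w\succeq_t y$. So $w\in\{x,y\}$.

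\medskip
\textbf{Step 4: fewer agents do not suffice.} Let $f$ be any $n$-agent rule that respects $\succeq$.

\begin{claim}\label{cl:mono}
Let $f(p)$ be a record with value $\varepsilon$ at an issue $e$. Let $p'$ be a profile of records, all defined at $e$, such that every agent who casts $\varepsilon$ at $e$ under $p$ also does so under $p'$. Then $f(p')$ is a record with value $\varepsilon$ at $e$.
\end{claim}

\begin{proof}
Pass from $p$ to $p'$ one agent at a time. Suppose that a report changes from $q$ to $q'$, and the outcome changes from a record $w$ with $w(e)=\varepsilon$ to some $w'$. By \eqref{eq:sp}, we have $q'\succeq_{q'}w'\succeq_{q'}w$. Since $q'$ and $w$ are records, so is $w'$. By Claim~\ref{cl:defined}, $w'$ is defined at $e$. If $w'(e)\ne\varepsilon$, then $w\succeq_q w'$ gives $\beta_q(e)=\varepsilon$, and $w'\succeq_{q'}w$ gives $\beta_{q'}(e)\ne\varepsilon$. This contradicts the hypothesis on $p'$.
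\end{proof}

\begin{claim}\label{cl:all}
If $f$ imposes $(t;x,y)$, then $n\ge m$.
\end{claim}

\begin{proof}
After renaming the agents, we have $f(t,p_{-1})=x$ and $f(y,p_{-1})=y$. Fix $(h,l)\in[r]^2$. Let $S$ be the set of agents who cast $a_h=1$ at $(y,p_{-1})$, and let $T$ be the set of agents who cast $b_l=1$ at $(t,p_{-1})$. We show that $S$ meets $T$.

Define a profile $p^{L}$ of left records that stop at $h$. Agents in $S$ report the one with $(a_h,u_h,c)=(1,1,1)$, and all others report the one with $(a_h,u_h,c)=(0,1,0)$. Since $y(a_h)=1$, Claim~\ref{cl:mono} shows that $f(p^L)$ is a record with $a_h=1$. Applying the same claim from the unanimous profile at either of the two records shows that $f(p^L)$ has $u_h=1$. By \eqref{eq:ballot}, it has $c=1$.

Similarly, define a profile $p^{R}$ of right records that stop at $l$. Agents in $T$ report the one with $(b_l,v_l,c)=(1,1,0)$, and all others report the one with $(b_l,v_l,c)=(0,1,1)$. Since $x(b_l)=1$, the same argument shows that $f(p^R)$ is a record with $b_l=v_l=1$, and hence with $c=0$.

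The set of agents who cast $c=1$ is $S$ under $p^L$ and $N\setminus T$ under $p^R$. If $S\subseteq N\setminus T$, Claim~\ref{cl:mono} would give $c=1$ in $f(p^R)$. So there is an agent $i\in S\cap T$. Since $\beta_t(b_l)=0$, we have $i\ne1$ and $p_i\neq t$. Thus $(h,l)\in Q_{p_i}$.

For each $z\ne t$, apply this to a cell that lies in $Q_z$ alone. We find that each of the $m-1$ alternatives other than $t$ is reported by an agent other than~1. Therefore $n\ge m$.
\end{proof}

To finish, let $\D^*=\D(\{f^*\})$. It contains $\D(\succeq)$, so it is minimally rich, and $f^*$ alone characterizes it. Suppose that it is also characterized by a family $\F$ of rules with fewer than $m$ agents each. These rules are strategy-proof on $\D(\succeq)$, so they respect $\succeq$. By Claim~\ref{cl:all}, none of them imposes the critical triple $(t;x,y)$. By Lemma~\ref{lem:critical}(a), the domain $\D(\F)=\D^*$ contains a preference with peak $t$ that ranks $y$ above $x$. This is impossible, because $f^*$ imposes $(t;x,y)$.
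\end{proof}

Two remarks on the scope of the theorem close the paper.

\begin{remark}
Theorem~\ref{thm:main} yields a sharp reduction principle for unanimous tops-only rules. If two minimally rich domains on the same $m$ alternatives have the same strategy-proof rules for $m$ agents, then they have the same strategy-proof rules for every number of agents. Indeed, if a rule is strategy-proof on one domain and imposes a triple violated in the other, the proof of (a) gives an $m$-agent rule with both properties. For $m\ge1302$, the number $m$ cannot be lowered. By Lemma~\ref{lem:critical}(a) and Claim~\ref{cl:all}, one can add a single preference to $\D(\succeq)$ so that every strategy-proof rule with fewer than $m$ agents remains strategy-proof, while $f^*$ becomes manipulable.
\end{remark}

\begin{remark}
The constant $1302$ comes from the count in Claim~\ref{cl:cover}, and we have not tried to minimize it. The rule $f^*$ is not anonymous, and Theorem~\ref{thm:graph}(b) shows that part (a) of Theorem~\ref{thm:main} fails if anonymity is required. The threshold in Theorem~\ref{thm:graph}(b) is exact for the graphs $G_k$. We do not know the largest such threshold among all graphs with $m$ nodes.
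\end{remark}

\end{document}
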